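# Matching a qualitative specification by independence of causal influence is NEXP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Gerven, Lucas and van der Weide derived the qualitative behavior of an independence of causal influence (ICI) model from its Boolean interaction function, and proposed to use their theory in reverse, to find a function with the behavior that an expert specifies. We determine how far this can be taken. For their class of models (binary variables, an arbitrary Boolean function, no leaks), deciding whether any model has a given list of positive, negative and zero influences and additive synergies is NEXP-complete. This holds even if all these signs are given and every influence is positive. Hence, without any complexity assumption, neither consistency nor inconsistency has polynomially checkable certificates in general. For partial specifications, the problem remains NEXP-complete if the signs must hold for all parameter values. We also construct consistent specifications that are matched only by functions whose normal forms and decision trees have size $2^{n^{\Omega(1)}}$, where $n$ is the number of causes.

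*Keywords:* Independence of causal influence; Qualitative probabilistic networks; Knowledge acquisition; Computational complexity

## 1. Introduction

Models of *independence of causal influence* (ICI) describe a conditional probability table by one parameter per cause and one deterministic interaction function [7]. Their use in a Bayesian network presupposes that the designer can find the right function. A domain expert will seldom supply that function, but may well be able to say whether a cause promotes the effect, and whether two causes reinforce each other. Such statements are the *influences* and *synergies* of qualitative probabilistic network (QPN) theory [14].

Lucas [8] computed these signs for interaction functions composed of binary operators. Van Gerven, Lucas and van der Weide [5] extended the analysis to all Boolean functions, and also considered the converse direction. Their Tables 1–3 give, for each sign separately, a condition that the interaction function must satisfy. They suggest that these conditions may serve to select a function from a full or partial specification. This leaves open when the conditions can be met together. One might hope to complete the tables to a manageable criterion, particularly if the expert gives no ambiguous or non-monotonic signs.

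We show that no efficient criterion exists. Call a specification *consistent* if some ICI model in the class of [5] matches it. For specifications of influences and additive synergies by the signs $+$, $-$ and $0$, we prove the following.

1. Consistency is NEXP-complete, even if the specification is complete and all influences are positive (Theorem 16). In particular, it is in neither NP nor coNP.
2. For partial specifications, it is NEXP-hard even to distinguish those that one function matches for all parameter values from those that no model matches (Theorem 13).
3. Complete specifications can encode arbitrary Boolean circuits. As a result, some consistent ones admit no interaction function with a small normal form or decision tree (Corollary 18).

The difficulty in the first result comes from combining the ICI assumption with zero synergies. A complete specification with positive influences is always satisfied by an unrestricted probability table, and it is always satisfied by an ICI model if no synergy is zero (Proposition 8).

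We know of no earlier lower bound for this problem. Druzdzel and van der Gaag [4] treat qualitative statements as constraints on an unrestricted distribution. De Campos and Cozman [3] prove hardness of inference in networks that mix signs and numbers. The closest complexity results are those of Bridoux et al. [1,2], who obtain NEXP-complete problems by asking for a Boolean network with a given interaction graph and given dynamics. Those problems involve many coupled functions and a condition on their iteration. Ours involves one function and only the signs of its first and second differences.

Section 2 defines the problem. Section 3 removes the parameters from it and introduces the main gadget. Section 4 contains the reductions, and Section 5 discusses their scope.

## 2. Preliminaries

### 2.1. ICI models

Let $V$ be a set of $n$ binary causes. A *configuration* is the set $T\subseteq V$ of causes that are present. We write $T+v$ and $T-v$ for adding and removing an element. In formulas, a cause also stands for the 0/1 indicator of its presence.

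For disjoint $I,O\subseteq V$, the *subcube* $[I;O]$ consists of the configurations that contain $I$ and avoid $O$. We use the same symbol for its indicator, and say that it *mentions* the causes in $I\cup O$. A *curry* of a function is obtained by fixing some of its arguments.

An *ICI model* is a pair $(f,\theta)$ with $f:2^V\to\{0,1\}$ and $\theta\in(0,1]^V$. The probability of the effect is
$$\mathrm P(T)=\mathbb E\,f(T_\theta),$$
where $T_\theta$ retains each $v\in T$ independently with probability $\theta_v$. This is the model of [5], including its assumptions of consequentiality ($\theta_v>0$) and accountability (an absent cause is never active).

### 2.2. Qualitative specifications

For a function $q$ on $2^V$, put $\partial_vq(T)=q(T+v)-q(T-v)$. An *entry* is a set $A$ of one or two causes, and $\partial_A$ is the composition of the $\partial_v$ with $v\in A$. The functions $\partial_Af$ are the difference functions $g$ and $h$ of [5]. By independence,
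$$\partial_A\mathrm P(T)=\Big(\prod_{v\in A}\theta_v\Big)\,\mathbb E\,\partial_Af(T_\theta).\tag{1}$$

The entry $A$ has sign $0$ if $\partial_A\mathrm P\equiv0$. Otherwise it has sign $+$ if $\partial_A\mathrm P\ge0$ everywhere, and sign $-$ if $\partial_A\mathrm P\le0$ everywhere. This is the *influence* if $|A|=1$, and the additive *synergy* if $|A|=2$.

**Definition 1** (*Specification*). A *specification* $\Sigma$ assigns signs from $\{+,-,0\}$ to some of the entries. It is *complete* if it assigns a sign to every entry. A model *matches* $\Sigma$ if it has all the assigned signs, and $\Sigma$ is *consistent* if some model matches it.

**Example 2.** Give two causes positive influences and zero synergy. The table $(v+w)/2$ has these signs. No ICI model does, because a Boolean function of $v,w$ with $\partial_v\partial_wf=0$ depends on at most one argument.

### 2.3. Systems of equations

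NEXP is the class of problems solvable in nondeterministic time $2^{N^{O(1)}}$ on inputs of length $N$. A *dependency quantified Boolean formula* (DQBF) consists of universal variables $X$, existential variables $y_j$ with sets $D_j\subseteq X$, and a 3-CNF formula. It is true if there are *Skolem functions* $y_j$, each depending only on $D_j$, that satisfy the formula for all values of $X$. Deciding truth is NEXP-complete [9]. We use the following variant.

**Definition 3** (*System*). A *system* has a set $X$ of data variables, indices $i=1,\dots,m$ with sets $D_i\subseteq X$, and a list of equations $(K,G)$. Here $K$ is a set of one to three indices, and $G=[I_G;O_G]$ is a subcube of $2^X$ with $|I_G|\le1$.

A *solution* consists of functions $u_i:2^X\to\{0,1,2,\dots\}$, with $u_i$ depending only on $D_i$, such that $\sum_{i\in K}u_i=1$ on $G$ for every equation. It is *strong* if every $u_i$ is 0/1-valued and non-constant, and $\sum_{i\in K}u_i\le1$ on all of $2^X$ for every equation.

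**Lemma 4.** *A DQBF can be translated in polynomial time into a system with the following properties. If the formula is true, the system has a strong solution. Every solution of the system contains, as curries of designated unknowns, Skolem functions that satisfy the formula.*

**Proof.** See Appendix A. □

## 3. Properties of matching functions

### 3.1. Eliminating the parameters

An *initial point* of a function $q$ on $2^V$ is an inclusion-minimal configuration at which $q\ne0$. The properties $V_q^+$ and $V_q^-$ of [5] say that $q$ has a positive and a negative initial point, respectively.

**Definition 5** (*Fit*). A Boolean function $f$ *fits* an entry $A$ with sign $0$ if $\partial_Af\equiv0$. It fits an entry with sign $+$ or $-$ if $\partial_Af\not\equiv0$ and $\partial_Af$ has that sign at every initial point. The fit is *pointwise* if all non-zero values of $\partial_Af$ have that sign. A function fits $\Sigma$ if it fits every specified entry.

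Note that if $f$ fits a zero synergy of $v$ and $w$, then $\partial_wf$ is independent of $v$.

The next lemma is essentially contained in [5, Sections 4.1 and 4.2]. Part (b) strengthens Lemma 32 of that paper, in that one choice of parameters serves all entries at once.

**Lemma 6.**

*(a) If $(f,\theta)$ matches $\Sigma$, then $f$ fits $\Sigma$.*

*(b) If $f$ fits $\Sigma$, then $(f,\theta)$ matches $\Sigma$ when every $\theta_v=1/(4n)$.*

*(c) $(f,\theta)$ matches $\Sigma$ for every $\theta$ if and only if $f$ fits $\Sigma$ pointwise.*

**Proof.** Write $d=\partial_Af$. By (1), $d\equiv0$ implies $\partial_A\mathrm P\equiv0$, and at an initial point $T$ of $d$ the value $\partial_A\mathrm P(T)$ is a positive multiple of $d(T)$. This gives (a). It also gives (c), where necessity follows by taking $\theta\equiv1$.

For (b), suppose that $d$ is positive at its initial points; the negative case is symmetric. Put $t=1/(4n)$ and $\rho=t/(1-t)$. Then $\partial_A\mathrm P(T)$ is a positive multiple of $\sum_{U\subseteq T}\rho^{|U|}d(U)$. Every $U$ with $d(U)<0$ properly contains an initial point, and $d$ takes integer values that are at least $-2$. The sum is therefore at least
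$$\sum_{U_0\subseteq T,\ U_0\text{ initial}}\rho^{|U_0|}\Big(1-2\big((1+\rho)^n-1\big)\Big).$$
Since $(1+\rho)^n=(1-t)^{-n}\le4/3$, this is non-negative. It is positive when $T$ is an initial point. □

Thus $\Sigma$ is consistent exactly when some function fits it.

**Lemma 7.** *If $T$ is an initial point of $\partial_wf$ and $v\in T$, then $T-v$ is an initial point of $\partial_v\partial_wf$, with the same value.*

**Proof.** For $U\subseteq T-v$ we have $\partial_wf(U)=0$, and so $\partial_v\partial_wf(U)=\partial_wf(U+v)$. □

**Proposition 8.** *Let $\Sigma$ be complete, with all influences positive. Then some unrestricted probability table has the signs in $\Sigma$. If no synergy is zero, then $\Sigma$ is consistent.*

**Proof.** Read signs as the numbers $1,-1,0$. For the first claim, rescale $n\sum_vv+\sum_{\{v,w\}}\Sigma(v,w)\,vw$ affinely into $[0,1]$.

For the second claim, the identity, AND and OR cover $n\le2$. For $n\ge3$, let $f_0$ be the monotone function whose minimal true sets are the positive pairs and the single causes that lie in no positive pair. Put $f=f_0-[V;\emptyset]$.

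A positive pair $A$ has $\partial_Af(\emptyset)=1$. A negative pair $A$ lies in no minimal true set, so $\partial_Af_0\le0$. Hence $\partial_Af=\partial_Af_0-[V\setminus A;\emptyset]$ is non-positive and not identically zero. Finally, $\partial_vf$ can be negative only on supersets of $V-v$, and it equals $1$ at a subset of $V-v$ of size at most one. So $f$ fits $\Sigma$. □

### 3.2. Markers

Our basic gadget is a cause that takes over the function on one subcube, as a data input of a multiplexer does. Multiplexers are a standard source of variables that never interact [13]. We need the converse fact that signs can force this structure.

**Definition 9** (*Marker*). A cause $z\notin I\cup O$ is a *marker* for $[I;O]$ with *polarity* $\epsilon\in\{+,-\}$ if its influence is specified as $\epsilon$, and its synergy is specified as $\epsilon$ with the causes in $I$, as $-\epsilon$ with those in $O$, and as $0$ with all others. The marker is *settled* in $f$ if, on $[I;O]$, we have $f=z$ for positive polarity and $f=1-z$ for negative polarity.

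If $\partial_zf=\epsilon[I;O]$, then $f$ fits all entries containing $z$ pointwise. In the other direction we have the following.

**Lemma 10.** *Let $f$ fit the entries containing a marker $z$ for $[I;O]$. Suppose that for every $I'\subsetneq I$ there is a configuration $T$ with $T\cap(I\cup O)=I'$ at which either $\partial_zf(T)=0$, or $\partial_vf(T)\ne0$ for some $v\notin(I\cup O)+z$. Then $z$ is settled.*

**Proof.** The function $\partial_zf$ is not identically zero and depends only on $I\cup O$. Let $I'$ be an initial point. Its value has sign $\epsilon$, so Lemma 7 shows that $I'$ avoids $O$. Hence $I'\subseteq I$.

On the entire subcube $\{T:T\cap(I\cup O)=I'\}$ we now have $f=z$ or $f=1-z$, according to the polarity. The hypothesis excludes this for $I'\ne I$. □

## 4. The complexity of matching

We first encode a system by a partial specification. We then make the specification complete, and finally make all its influences positive.

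### 4.1. Partial specifications

Fix a system. Its unknowns will be stored in the difference function of one cause, the anchor. Markers will force this function to vanish on certain subcubes, zero synergies will make it additive, and pairs of opposite synergies will enforce the dependency sets.

**Causes.** The data variables $X$ are causes. So are an *anchor* $a$, a *gate* $r$, and the following.

- For each index $i$ there are three *selectors* $s_i,t_i,t_i'$. For each of these selectors $v$ we put $D_v=D_i$. The set of all selectors is $S$.
- Each selector $v$ has a *companion* $v^*$. For $A\subseteq S$ we write $A^*=\{v^*:v\in A\}$.
- Each forbidden subcube $B$, defined below, has a *key* $\ell_B$. The set of keys is $L$.
- Each *target* $w\in X\cup S^*$ has two *probes* $\pi_w^+$ and $\pi_w^-$. The set $\Pi$ of probes is linearly ordered, with the probes of data variables first. We write $\Pi_{<\pi}$ for the probes before $\pi$.
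- Each cell $C$, defined below, has a marker $z_C$.

The *forbidden subcubes* are:

- (F1) $[A\cup A^*;\emptyset]$ with $A=\{s_i,t_i'\}$, for each index $i$;
- (F2) $[A\cup A^*\cup I_G;O_G]$ with $A=\{t_i:i\in K\}$, for each equation $(K,G)$.

The *exclusive pairs* are the pairs $\{t_i,t_i'\}$, and the pairs $\{s_i,s_j\}$ for which $i\ne j$ occur in a common equation. No forbidden subcube mentions both members of an exclusive pair.

For each target $w$ define a set $R_w$ by
$$R_{v^*}=\{v\}\quad(v\in S),\qquad R_w=\{v^*:w\in D_v\}\quad(w\in X).$$

The *cells* are the following subcubes, where $B=[I;O]$ ranges over the forbidden subcubes:

- (C0) $[\emptyset;\,L+r]$;
- (C1) $[I+\ell_B;\ O\cup(L-\ell_B)\cup\Pi]$;
- (C2) $[I'+\ell_B;\ (I\setminus I')\cup O\cup(L-\ell_B)\cup\Pi\cup\{r\}]$, for each $I'\subsetneq I$;
- (C3) $[\{r,\pi\};\ R_w\cup L\cup\Pi_{<\pi}]$, for each probe $\pi=\pi_w^\pm$.

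The cells are pairwise disjoint, and none mentions the anchor or a marker. There are polynomially many, since $|I|\le7$.

**Signs.** The specification $\Sigma$ makes the following assignments and no others.

- Each $z_C$ is a marker for $C$ with positive polarity.
- Each exclusive pair has synergy $0$.
- The synergy of $a$ is $+$ with $r$, is $-$ with each cause in $S\cup S^*\cup\Pi$, and is $0$ with each key.
- For each target $w$, $\Sigma(\pi_w^+,w)=+$ and $\Sigma(\pi_w^-,w)=-$.

**Lemma 11.** *If the system has a strong solution, then some $f$ with $f(\emptyset)=0$ fits $\Sigma$ pointwise.*

**Proof.** Put $u_{s_i}=u_{t_i}=u_i$ and $u_{t_i'}=1-u_i$, and let
$$g=\prod_{v\in S}(1-v\,v^*u_v).$$
This function vanishes on every forbidden subcube.

For a target $w$, let $\omega_w$ be the indicator that some key is present, or that $r$ and some member of $R_w$ are both present. Write $w^+=w$ and $w^-=1-w$. Define
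$$f=a\,r\,[\emptyset;\Pi]\,g\;+\sum_{\pi=\pi_w^\pm}[\{\pi\};\Pi_{<\pi}]\,\omega_w\,w^\pm\;+\sum_Cz_C\,C.\tag{2}$$

The summands have disjoint supports. Indeed, the first vanishes on (C1) because $g$ does, on (C0) and (C2) because $r$ is absent, and wherever a probe is present. The summand of a probe $\pi$ requires $\pi$ to be the first probe present, and its factor $\omega_w$ vanishes on (C0) and on the cell of $\pi$. So $f$ is Boolean, and $f(\emptyset)=0$.

*Markers.* We have $\partial_{z_C}f=C$.

*Exclusive pairs.* Let $\{v,v'\}$ be exclusive. For each value of the data, $u_v$ or $u_{v'}$ is zero, so $\partial_v\partial_{v'}g=0$. No other summand of (2) involves both $v$ and $v'$.

*Anchor.* The function $\partial_af=r\,[\emptyset;\Pi]\,g$ is independent of the keys, non-decreasing in $r$, and non-increasing in each cause of $S\cup S^*\cup\Pi$. It depends on $r$ and on each of these causes, because no $u_v$ is identically zero.

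*Probes.* Let $\pi=\pi_w^\pm$, and let $T$ contain neither $\pi$ nor $w$. If $T$ contains an earlier probe, then $\pi$ has no effect on (2). Otherwise $\partial_wf(T+\pi)=\pm\omega_w(T)$, and so
$$\partial_\pi\partial_wf(T)=\pm\omega_w(T)-\partial_wf(T).$$
Since $|\partial_wf|\le1$, the required weak inequality follows if $\partial_wf(T)=0$ whenever $\omega_w(T)=0$.

So assume $\omega_w(T)=0$. Then $T$ contains no key. If $r\notin T$, then $T$ and $T+w$ lie in (C0), and we are done. Otherwise $T$ avoids $R_w$, and there are two cases.

- If $T$ contains no probe, then $f=ag$ at $T$ and $T+w$. Every factor of $g$ that depends on $w$ equals $1$ there, by the definition of $R_w$.
- Otherwise let $\pi'$, with target $w'$, be the first probe in $T$. Then $f$ equals $w'$ or $1-w'$ if $R_{w'}$ is met, and equals the marker of the cell of $\pi'$ if not. If $w'=w$, the second alternative applies. If $w'\ne w$, we only need $w\notin R_{w'}$. But $w\in R_{w'}$ would make $w'$ a data variable and $w$ a companion, and then $\pi'$ would precede $\pi$.

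Finally, the inequality is strict when $T$ consists of a single key. □

**Lemma 12.** *If $f$ fits $\Sigma$, then the functions*
$$u_i(x)=1-\partial_af\big(\{s_i,r\}\cup S^*\cup x\big),\qquad x\subseteq X,$$
*form a solution of the system.*

**Proof.** Put $h=\partial_af$. It is independent of all keys and markers.

*Step 1: the markers of (C0), (C1) and (C2) are settled.* Apply Lemma 10, by induction on the number of causes that the cell requires to be present. For (C0) there is nothing to check. For the other cells, let $T$ be a proper subset of the required causes. Then $T$ lies in (C0) if it lacks the key, and otherwise in a cell (C2) that comes earlier in the induction. In both cases $f$ is sensitive at $T$ to another marker.

*Step 2: $h(x_0+r)=1$ for some $x_0\subseteq X$, and all markers are settled.* By Step 1, $h$ vanishes on (C0) and (C1). Since $h$ is independent of the keys, it vanishes whenever $r$ is absent.

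As $\Sigma(a,r)=+$, the function $h$ has an initial point $T_0$. This point contains $r$, and contains no key or marker. Lemma 7, applied to $r$, gives $h(T_0)=1$. By the same lemma, $T_0$ avoids $S\cup S^*\cup\Pi$. Hence $T_0=x_0+r$ with $x_0\subseteq X$.

Now apply Lemma 10 to a cell (C3). The subsets $\emptyset$ and $\{\pi\}$ lie in (C0). For the subset $\{r\}$ use $T_0$, at which $f$ is sensitive to $a$.

*Step 3: if $w$ is a target and $T\subseteq X\cup S\cup S^*\cup\{a,r\}$ avoids $R_w$, then $\partial_wf(T)=0$.* Let $\pi$ be either probe of $w$, and assume $w\notin T$. Both $T+\pi$ and $T+\pi+w$ lie in (C0) or in the cell of $\pi$. They contain no marker, so $f$ vanishes at both. Thus
$$\partial_\pi\partial_wf(T)=-\partial_wf(T).$$
The configurations $T$ under consideration are closed under taking subsets. If $\partial_wf$ were non-zero at one of them, a minimal such $T$ would be an initial point of $\partial_\pi\partial_wf$ for both probes, with the same value. This is impossible, because the two synergies have opposite signs.

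*Step 4: the equations hold.* For $A\subseteq S$ put $\gamma(A,x)=h(A\cup S^*\cup x\cup\{r\})$. Step 3 allows us to delete first the companions outside $A^*$, and then the data outside $\bigcup_{v\in A}D_v$, without changing $h$. It follows that
$$\gamma(\emptyset,x)=h(\{r\})=h(x_0+r)=1,$$
and that $u_i(x)=1-\gamma(\{s_i\},x)$ depends only on $D_i$. Each $u_i(x)$ is a non-negative integer.

Moreover, $\gamma(A,x)=0$ whenever $A\cup S^*\cup x$ lies in a forbidden subcube. To see this, add the corresponding key. This leaves $h$ unchanged and gives a point of a cell (C1).

Fix an equation $(K,G)$ and $x\in G$, and omit $x$ from the notation. If $s_i\in A$ and $t_i,t_i'\notin A$, then the zero synergy of $t_i,t_i'$ and (F1) give
$$\gamma(A+t_i)-\gamma(A)=\gamma(A+t_i+t_i')-\gamma(A+t_i')=0.$$
Starting from $A_0=\{s_i:i\in K\}$, we may therefore add the $t_i$ with $i\in K$ one at a time without changing $\gamma$. We arrive in (F2), so $\gamma(A_0)=0$.

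The members of $A_0$ are pairwise exclusive, so $\gamma$ is additive on the subsets of $A_0$. Hence
$$0=\gamma(A_0)=\gamma(\emptyset)+\sum_{i\in K}\big(\gamma(\{s_i\})-\gamma(\emptyset)\big)=1-\sum_{i\in K}u_i(x).\qquad\square$$

**Theorem 13.** *It is NEXP-hard to distinguish partial specifications for which some $f$ matches with every $\theta$ from those that no model matches. Deciding whether some $f$ matches for some $\theta$, and deciding whether some $f$ matches for every $\theta$, are both NEXP-complete.*

**Proof.** Hardness follows from Lemmas 4, 6, 11 and 12. For membership, guess the truth table of $f$ and test for a fit, or a pointwise fit, in time $2^{O(n)}$. □

### 4.2. Complete specifications

The signs left open above may depend on the solution, and some may be non-monotonic. We override them by placing known behavior at lower configurations, where it determines the initial points.

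**Lemma 14.** *Let $\Sigma$ be a specification in which every cause with a specified influence has all its synergies specified. One can compute in polynomial time a complete specification $\Sigma'$ such that:*

*(a) if some $f$ with $f(\emptyset)=0$ fits $\Sigma$, then $\Sigma'$ is consistent;*

*(b) every function that fits $\Sigma'$ has a curry that fits $\Sigma$.*

**Proof.** We describe one step and then iterate it.

*The step.* It takes a specification $\Gamma$ on a set $U$, a bit $b$, and an entry $e\subseteq U$. Put $\epsilon=1-2b$. For $\alpha\subseteq e$, let $\phi(\alpha)=1-b$ if $\alpha=\emptyset$, and $\phi(\alpha)=b$ otherwise. Add a cause $y$, and a cause $z_\alpha$ for each $\alpha\subseteq e$. The new specification $\Gamma^e$ is as follows.

1. Each $z_\alpha$ is a marker for $[\alpha;(e\setminus\alpha)+y]$, with polarity $1-2\phi(\alpha)$.
2. The one-element subsets of $e+y$ get sign $-\epsilon$, and its two-element subsets get sign $\epsilon$.
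3. An entry $A\subseteq U$ with $A\not\subseteq e$ is treated as in $\Gamma$. For $v\in U\setminus e$, the pair $\{y,v\}$ gets the sign of $\{v\}$ in $\Gamma$, if there is one.

Suppose that $f$ fits $\Gamma$ and $f(\emptyset)=b$. Define
$$F(T)=\begin{cases}f(T\cap U)&\text{if }y\in T,\\ \phi(\alpha)\oplus z_\alpha,\ \text{ where }\alpha=T\cap e,&\text{if }y\notin T,\end{cases}$$
with $\oplus$ denoting exclusive or. Then $F(\emptyset)=1-b$, and $F$ fits the entries in item 1.

For item 2, evaluate at $\emptyset$. For $v\in e$ we get $\partial_vF(\emptyset)=\partial_yF(\emptyset)=-\epsilon$, and $\partial_eF(\emptyset)=\epsilon$ if $|e|=2$. Also $\partial_y\partial_vF(\emptyset)=\partial_vf(\emptyset)+\epsilon$, which has sign $\epsilon$ because $\partial_vf(\emptyset)\in\{0,\epsilon\}$. In each case $\emptyset$ is the only initial point.

For the entries in item 3 we have
$$\partial_AF=y\,\partial_Af,\qquad\partial_y\partial_vF=\partial_vf.\tag{3}$$
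So $F$ fits $\Gamma^e$.

Conversely, let $F$ be any function that fits the entries in item 1, and put $f(T)=F(T+y)$ for $T\subseteq U$. By Lemma 10 and induction on $|\alpha|$, all $z_\alpha$ are settled. An entry $A\subseteq U$ with $A\not\subseteq e$ contains a cause outside $e$. Therefore $\partial_AF$ vanishes when $y$ is absent, and is independent of the $z_\alpha$. The first identity in (3) thus holds again, and $f$ fits each such entry that $F$ fits.

*The iteration.* Start with $\Sigma$ and $b=0$, and flip $b$ after each step. First apply the step with $e=\{v\}$ for each cause $v$ whose influence is unspecified. All influences are then specified, so further steps create no unspecified entries. Next apply the step once for each pair that is still unspecified. This takes $O(n^2)$ steps and gives a complete specification $\Sigma'$ satisfying (a).

A cause whose influence and synergies are all specified keeps this property under a step, so it never belongs to a later set $e$. This applies to the new markers, and to the causes whose influence is specified in $\Sigma$. Consequently no entry specified in $\Sigma$, and no entry containing a new marker, is contained in a later set $e$. These entries keep their signs. Undoing the steps from last to first, by the converse argument above, proves (b). □

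### 4.3. Positive influences

The last transformation moves the old influences into synergies with a new cause.

**Lemma 15.** *From a complete specification $\Sigma$ one can compute in polynomial time a complete specification $\Sigma^+$ in which all influences are positive. If $\Sigma$ is consistent, so is $\Sigma^+$. Every function that fits $\Sigma^+$ has a curry that fits $\Sigma$.*

**Proof.** Let $\Sigma$ be a specification on $V$, and let $d\ge2$ be least with $\binom{2d}{d}\ge n+1$. Add a cause $q$ and a set $Y$ of $2d$ causes; note that $2^{|Y|}=O(n\log n)$. Assign distinct $d$-element sets $Y_v\subseteq Y$ to the causes $v\in V+q$. The *layer* of a configuration $T$ is $J=T\cap Y$.

For each $J\subseteq Y$ with $|J|\ne1$, add a marker $z_J$ of positive polarity for $[J;(Y\setminus J)\cup O_J]$. Here $O_J=\{v\}$ if $J=Y_v$, $O_Y=\{q\}$, and $O_J=\emptyset$ otherwise.

All influences are positive. The remaining synergies are as follows.

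- Pairs within $Y$ are negative.
- For $y\in Y$ and $v\in V+q$, the pair $\{y,v\}$ is positive if $y\in Y_v$, and negative otherwise.
- Pairs within $V$ keep their signs, and $\Sigma^+(q,v)=\Sigma(v)$ for $v\in V$.

Suppose that $f$ fits $\Sigma$. Define $F$ on layer $J$ by
$$F=\begin{cases}1&\text{if }|J|=1,\\ v\vee z_J&\text{if }J=Y_v,\\ qf+(1-q)z_Y&\text{if }J=Y,\\ z_J&\text{otherwise.}\end{cases}$$
The marker entries fit. At $\emptyset$ we have $\partial_yF=1$ and $\partial_y\partial_{y'}F=-2$ for distinct $y,y'\in Y$.

For $v\in V+q$, the function $\partial_vF$ vanishes outside the layers $Y_v$ and $Y$, and $\partial_vF(Y_v)=1$. So $Y_v$ is its only initial point. Likewise $Y_v-y$ is the only initial point of $\partial_y\partial_vF$. The value there is $1$ if $y\in Y_v$, and it is $-1$ otherwise, because $Y_v+y\ne Y$. Finally, for distinct $v,v'\in V$,
$$\partial_v\partial_{v'}F=[Y+q;\emptyset]\,\partial_v\partial_{v'}f,\qquad\partial_q\partial_vF=[Y;\emptyset]\,\partial_vf.\tag{4}$$
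Hence $F$ fits $\Sigma^+$.

Conversely, let $F$ fit $\Sigma^+$. By Lemma 10, $F=z_\emptyset$ on layer $\emptyset$.

We claim that on a layer $\{y\}$, $F$ depends at most on $z_\emptyset$. The function $\partial_{z_\emptyset}F$ is constant on this layer. If it is non-zero, the claim is immediate, so suppose that it is zero. Then $F(\{y\})=1$, since otherwise $\{z_\emptyset\}$ would be a negative initial point of $\partial_yF$. Suppose that $F$ has a zero in this layer. Take a minimal zero $T$ in the layer, and $v\in T-y$. Then $v\ne z_\emptyset$, and $T-v$ is a negative initial point of $\partial_vF$. This contradicts the positive influence of $v$, and proves the claim.

By the claim, Lemma 10 and induction on $|J|$, all markers $z_J$ are settled.

Now let $v\in V+q$. So far we know that $\partial_vF$ can be non-zero only on layer $Y$ and on layers of the form $Y_{v'}$. If it is non-zero somewhere on layer $Y_{v'}$, then it has an initial point on that layer, since it vanishes on all smaller layers. By Lemma 7, $v$ then has positive synergy with every member of $Y_{v'}$. This forces $v'=v$.

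It follows that, for each pair $A\subseteq V+q$, the function $\partial_AF$ vanishes outside layer $Y$. It is also independent of every $z_J$, since $z_J$ has zero synergy with at least one member of $A$. On layer $Y$ we have $F=z_Y$ when $q$ is absent. Therefore (4) holds for the curry $f(T)=F(T\cup Y\cup\{q\})$, $T\subseteq V$, and this curry fits $\Sigma$. □

**Theorem 16.** *Deciding whether a complete specification is consistent is NEXP-complete, even if all influences are positive.*

**Proof.** Membership was shown in Theorem 13. In the specification of Section 4.1, only the markers have a specified influence, and all their synergies are specified. We may therefore apply Lemma 14, and then Lemma 15.

A true DQBF gives a consistent specification, by Lemmas 4 and 11. Conversely, a function that fits the final specification has a curry that fits the specification of Section 4.1. Lemmas 12 and 4 then show that the DQBF is true. □

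### 4.4. Consequences

**Corollary 17.** *Consistency of complete specifications with positive influences is in neither NP nor coNP. There is a constant $\varepsilon>0$ such that no deterministic algorithm decides it in time $O(2^{n^\varepsilon})$.*

**Proof.** The nondeterministic time hierarchy theorem [12] gives NP $\ne$ NEXP. If NEXP were contained in coNP, it would equal EXP and be closed under complement, so it would also be contained in NP. For the last claim, apply Theorem 16 to a language in EXP that cannot be decided in deterministic time $O(2^N)$. □

The reductions also constrain the matching functions themselves.

**Corollary 18.** *From any Boolean circuit $\Phi$ one can compute in polynomial time a consistent complete specification, with positive influences, such that every matching interaction function has two curries $f_1,f_0$ with*
$$f_1-f_0=1-\Phi.$$
*In particular, there is a family of such specifications for which every matching function needs size $2^{n^{\Omega(1)}}$ as a disjunctive or conjunctive normal form, as a decision tree, or as an AND/OR/NOT circuit of any fixed depth.*

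**Proof.** Write $\Phi$ as a DQBF with universal inputs and one existential variable per gate, each allowed to depend on all inputs. The Skolem functions are unique, and the one at the output is $\Phi$. Apply the reduction of Theorem 16. The formula in Lemma 12 expresses $1-\Phi$ as the difference of two curries, one with $a$ present and one with $a$ absent.

Now let $\Phi$ be the parity of $k$ bits, so that $n=k^{O(1)}$. A circuit of size $s$ and depth $d$ for a matching function gives a circuit of size $O(s)$ and depth at most $d+2$ for $\Phi=\neg f_1\vee f_0$. For each fixed depth, parity needs unbounded fan-in circuits of size $2^{k^{\Omega(1)}}$ [6]. Normal forms have depth two, and a decision tree gives a normal form with at most one term per leaf. □

## 5. Discussion

The theory of [5] shows how to read influences and additive synergies from a given interaction function. We have shown that the converse task is as hard as a search through all truth tables could make it, up to polynomial reductions. The necessary conditions in Tables 1–3 of [5] therefore cannot be extended to an exact test that runs in polynomial time. This remains so if the expert answers every question about influences and additive synergies with a definite sign and regards every cause as promoting the effect.

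Allowing non-monotonic signs or product synergies in the specification does not change the complexity of consistency. Hardness is inherited. For membership, guess $f$. What remains is an existential sentence over the reals with $n$ variables and $2^{O(n)}$ integer polynomials of degree $O(n)$ and coefficient length $O(n)$. Such a sentence can be decided in time $2^{O(n^2)}$ [10].

The results have limits. They are worst-case bounds, and say little about a family with a handful of causes or about a fixed catalogue of interaction functions. The functions constructed for Theorem 16 are not monotone, and we prove that they match only for the small parameters of Lemma 6(b). Matching for all parameters is treated only for partial specifications, in Theorem 13. All proofs rely on accountability, which singles out the configuration in which no cause is present.

Two questions remain. One is the complexity of consistency when leaks are allowed. The other is its complexity when the expert says only which synergies are zero and which are not.

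## Appendix A

**Proof of Lemma 4.** Repeat literals where necessary, so that each clause has exactly three. For each literal $\lambda$ introduce an unknown $u_\lambda$. It may depend on $D_j$ if its variable is $y_j$, and on all of $X$ if its variable is universal.

Impose $u_\lambda+u_{\neg\lambda}=1$ everywhere. For each universal variable $x$, impose $u_x=1$ where $x$ is present and $u_{\neg x}=1$ where it is absent.

For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ we use the usual translation into exactly-one constraints (cf. [11]). Introduce four unknowns $p_1,\dots,p_4$ that may depend on all of $X$, and impose everywhere
$$u_{\neg\lambda_1}+p_1+p_2=1,\qquad u_{\lambda_2}+p_2+p_3=1,\qquad u_{\neg\lambda_3}+p_3+p_4=1.$$

If all three literals are false, the outer equations give $p_2=p_3=0$, and the middle one fails. Otherwise the equations can be satisfied:

- If $\lambda_2$ is true, take $(p_1,p_2,p_3,p_4)=(u_{\lambda_1},0,0,u_{\lambda_3})$.
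- If $\lambda_2$ is false and $\lambda_1$ is true, take $(0,1,0,u_{\lambda_3})$.
- If only $\lambda_3$ is true, take $(0,0,1,0)$.

Thus every solution is 0/1-valued and contains satisfying Skolem functions, and all satisfying Skolem functions extend to a solution. Such a solution also satisfies $\sum_{i\in K}u_i\le1$ everywhere, since each equation imposed on a proper subcube has only one unknown.

It remains to make the unknowns non-constant. Number them $1,\dots,m$, where $m\ge2$. Add data variables $x_1',\dots,x_m'$ to $X$ and to every dependency set. Restrict each equation to the configurations in which all $x_i'$ are absent.

Fixing the new variables to be absent turns a solution of the new system into a solution of the old one. Conversely, extend an old solution as follows. Where at least one new variable is present, set $u_i=1$ if $x_i'$ is the only new variable present, and $u_i=0$ otherwise. The result is a strong solution. □
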